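# Discrete Representation in Multi-objective Linear Programming: Tight Bounds for Non-dominated Points with Bounded Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite representations of the non-dominated set of a multi-objective linear programme with a fixed number $p$ of objectives, whose image lies in a cube of side $D$. Shao and Ehrgott state that their method gives uniformity level $\delta$ and coverage error $\sqrt p\,\delta$ if all maximal non-dominated faces are wide. We show by an example that this coverage bound can fail, and we prove a stronger guarantee for a new method. It computes a $\delta$-uniform set of non-dominated points that covers, within $\delta+\epsilon$, every non-dominated facet of width at least $\epsilon$ and every point supported by normalised weights of size at least $\kappa$, on a face of any dimension. It solves $O\big((D/\epsilon)^{p-1}+(D/(\kappa\epsilon))^{(p-2)/2}\big)$ linear programmes. For the coverage of the latter points we prove a matching lower bound for deterministic methods based on single objective subproblems. For $p\ge3$ the exponent of $1/\kappa$ is also optimal for arbitrary algorithms under the strong exponential time hypothesis, and covering the entire non-dominated set is NP-hard.

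*Keywords:* Multi-objective optimisation, linear programming, non-dominated set, discrete representation, computational complexity

## 1. Introduction

A multi-objective linear programme (MOLP) usually has infinitely many non-dominated points, and its non-dominated set $Y_N$ may have exponentially many faces. A decision maker is therefore shown a finite subset. The points of this subset should be far from one another (uniformity), and no part of $Y_N$ should be far from all of them (coverage).

Shao and Ehrgott (2016) proposed the revised normal boundary intersection (RNBI) method to achieve both goals without computing $Y_N$. Their main result, Theorems 5.1 and 5.2, states that reference points with spacing $\delta$ give uniformity level $\delta$ and coverage error $\sqrt p\,\delta$, provided that each maximal non-dominated face has a projection of width at least $\delta$. This hypothesis excludes all small facets and all maximal faces of lower dimension. It already fails for the three-objective assignment problem in their paper.

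In this paper we fix the number $p$ of objectives. We let $D$ be the side of a cube containing the feasible set in objective space, and $Y_N^\kappa$ the set of points that minimise a weighted sum whose weights add up to one and are all at least $\kappa$. Every MOLP has $Y_N^\kappa=Y_N$ for small enough $\kappa$. Our main result, Theorem 5.4, gives a $\delta$-uniform subset of $Y_N$ that covers both $Y_N^\kappa$ and all non-dominated facets of width at least $\epsilon$ within distance $\delta+\epsilon$. For $0<\epsilon\le D$ and $0<\kappa\le 1/(2p)$ it is computed by solving

$$O\Big(\big(D/\epsilon\big)^{p-1}+\big(D/(\kappa\epsilon)\big)^{(p-2)/2}\Big)\tag{1}$$

linear programmes, however many faces there are.

Under the hypothesis of Shao and Ehrgott, this replaces the factor $\sqrt p$ by $1+\eta$ for any fixed $\eta>0$, with the same order of linear programmes as the RNBI method. Without that hypothesis, the factor $1+\eta$ holds on $Y_N^\kappa$. Three further results show what cannot be improved.

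* Both terms of (1) are necessary for deterministic methods that cover $Y_N^\kappa$ by solving single objective subproblems (Theorem 6.2).
* For $p\ge3$, covering all of $Y_N$ is NP-hard, and under the strong exponential time hypothesis no algorithm has a smaller exponent of $1/\kappa$ (Theorem 2.4).
* No factor smaller than $1$ is valid for all $p$ (Example 6.1).

Section 2 contains the definitions and the hardness result. Section 3 reviews earlier methods and shows that the coverage bound of the RNBI method does not hold as stated. The new method is described in Section 4 and analysed in Section 5. Section 6 gives the lower bounds, and Section 7 lists some open questions.

## 2. Multi-objective Linear Programming and the Complexity of Representation

We write $y\leqq y'$ for the componentwise order, $e$ for a vector of ones, $y_+$ for the componentwise positive part, and $\|\cdot\|$ for the Euclidean norm. Constants in $O$ and $\Omega$ depend only on $p\ge2$.

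Consider the MOLP $\min\{Cx:x\in X\}$, where $X=\{x:Ax\geqq b\}$ is nonempty and bounded and $C$ has $p$ rows. Let $Y=CX$. A point $y\in Y$ is *non-dominated* if no other $y'\in Y$ satisfies $y'\leqq y$. A *non-dominated facet* is a face of $Y$ of dimension $p-1$ contained in the non-dominated set $Y_N$. Its *width* is measured within its affine hull. In statements about running time the data are rational, and $L$ is their encoding length, including any parameters.

Let $\Lambda=\{\lambda\geqq0:e^T\lambda=1\}$. We call $\lambda\in\Lambda$ a *weight* of $z\in\mathbb R^p$ if $\lambda^Tz=\min_{y\in Y}\lambda^Ty$. A point of $Y$ is non-dominated if and only if it has a strictly positive weight (Isermann, 1974).

**Definition 2.1.** For $\kappa>0$, let $Y_N^\kappa$ be the set of points of $Y$ that have a weight $\lambda\geqq\kappa e$.

This is a quantitative form of proper efficiency (Geoffrion, 1968), since ratios of weights are at most $1/\kappa$. As $Y$ has finitely many faces, $Y_N^\kappa=Y_N$ for small $\kappa$. For rational data a value $\kappa=2^{-\mathrm{poly}(L)}$ suffices. Indeed, if $Cx\in Y_N$ and $A_I$ consists of the rows active at $x$, then the system $\lambda\geqq e$, $u\geqq0$, $C^T\lambda=A_I^Tu$ is feasible by duality, and so has a solution of polynomial size.

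The following quality measures are due to Sayin (2000).

**Definition 2.2.** A finite set $R\subseteq Y_N$ is *$\delta$-uniform* if its distinct points are at least $\delta$ apart. It *covers* a set *within $\epsilon$* if each point of that set is at distance at most $\epsilon$ from $R$. It is an *$\epsilon$-representation* if it covers $Y_N$ within $\epsilon$.

Both the hardness proof and our method use a Klee–Minty cube that projects onto a polygon inscribed in a parabola. Such projections are known, see Gärtner *et al.* (2013) and Bach *et al.* (2025). Part (c) below is a variant of the sawtooth formulation of the square function (Yarotsky, 2017; Beach *et al.*, 2022). Put $T_0=\frac12$ and let $B_n$ be the set of $T\in\mathbb R^n$ with

$$a_l:=T_l-T_{l-1}\ge0,\qquad b_l:=2^l-T_{l-1}-T_l\ge0,\qquad l=1,\dots,n.$$

Define the affine function $S(T)=\frac14+\sum_l2^la_l$.

**Lemma 2.3.**

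(a) *On $B_n$ we have $a_l+b_l\ge1$. The vertices of $B_n$ correspond to the choices of one of $a_l=0$ and $b_l=0$ for each $l$. On the vertices, $T_n$ takes each of the values $\frac12,\frac32,\dots,2^n-\frac12$ exactly once.*

(b) *$S(T)=T_n^2+\sum_la_lb_l$.*

(c) *For $s\le2^n-\frac12$, the function $\varphi_n(s)=\min\{S(T):T\in B_n,\ T_n\ge s\}$ satisfies $s_+^2\le\varphi_n(s)\le s_+^2+\frac14$.*

*Proof.* By induction $\frac12\le T_l\le2^l-\frac12$, so $a_l+b_l=2^l-2T_{l-1}\ge1$. A vertex therefore has exactly one active inequality in each pair. This means $T_l=T_{l-1}$ or $T_l=2^l-T_{l-1}$, and (a) follows by induction. Summing $a_lb_l=2^la_l-T_l^2+T_{l-1}^2$ gives (b), and hence the lower bound in (c). For the upper bound, use the vertex with $T_n=\frac12$ if $s\le\frac12$. Otherwise interpolate between the two vertices whose values of $T_n$ enclose $s$. Since $S=T_n^2$ at vertices, the error is at most $\frac14$. $\square$

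For $\tau\in[0,1]^d$ we shall also use the vectors

$$g(\tau)=\Big(e-\tau,\ \frac{\|\tau\|^2+e^T\tau}{2d}\Big)\in[0,1]^{d+1},\qquad\mu(\tau)=(e+2\tau,\ 2d).$$

The components of $\mu(\tau)$ are at least $1$, their sum is at most $5d$, and

$$\mu(\tau)^T\big(g(\tau')-g(\tau)\big)=\|\tau'-\tau\|^2.\tag{2}$$

The strong exponential time hypothesis (SETH) asserts that there is no $c<1$ such that, for every $r$, $r$-SAT on $N$ variables can be solved in time $O(2^{cN})$ (Impagliazzo and Paturi, 2001). The idea of encoding all truth assignments along one continuous parameter was used for bilevel programmes by Sugishita and Carvalho (2025). Here we also need to control the weights.

**Theorem 2.4.** *Fix $p\ge3$ and consider MOLPs with $Y\subseteq[0,1]^p$.*

(a) *Unless $P=NP$, no polynomial time algorithm computes a $\frac12$-representation of $Y_N$.*

(b) *Let $0<\gamma<(p-2)/2$. Under SETH, no algorithm that is given the MOLP and $\kappa$ computes a finite $R\subseteq Y_N$ covering $Y_N^\kappa$ within $\frac12$ in time $\mathrm{poly}(L)\,\kappa^{-(p-2)/2+\gamma}$.*

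*Proof.* Let $d=p-2$. Take a formula in conjunctive normal form with $m\ge1$ clauses and, after padding, $dn$ variables indexed by pairs $(i,l)$. Introduce $T^1,\dots,T^d\in B_n$. The *slack* of the positive literal $(i,l)$ is $a_l^i$, and that of its negation is $b_l^i$. Vertices of $B_n^d$ then correspond to truth assignments. At a vertex, true literals have slack $0$ and false literals have slack at least $1$.

Add variables $c_1,\dots,c_m,\xi\in[0,1]$. Require that $c_j$ is at most the slack of each literal in clause $j$, and that $\xi\ge1-\sum_jc_j$. With $\tau_i=2^{-n}T_n^i$, the objective vector is

$$y=\Big(e-\tau,\ \frac{4^{-n}\sum_iS(T^i)+e^T\tau}{2d},\ \xi\Big)\in[0,1]^p.$$

Suppose the formula is unsatisfiable. At each vertex of $B_n^d$ some clause has only false literals, so $\xi=0$ is feasible there. By convexity, $\xi=0$ is feasible over every point of $B_n^d$. Hence $y_p=0$ on $Y_N$.

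Suppose instead that the vertex $\bar T$ satisfies the formula. Let $\bar y$ be the image of $(\bar T,c=0,\xi=1)$, and for a feasible solution put

$$\Gamma=\sum_i(T_n^i-\bar T_n^i)^2+\sum_{i,l}a_l^ib_l^i.$$

We claim that $1-\xi\le4m\Gamma$. This is clear if $\Gamma\ge\frac14$, so let $\Gamma<\frac14$. Since $a_l^i+b_l^i\ge1$, we have $\sum_{i,l}\min\{a_l^i,b_l^i\}\le2\Gamma<\frac12$. Let $\tilde T$ be the vertex obtained by setting the smaller slack of each pair to zero. Then

$$|T_l^i-\tilde T_l^i|\le|T_{l-1}^i-\tilde T_{l-1}^i|+\min\{a_l^i,b_l^i\},$$

so $|T_n^i-\tilde T_n^i|<\frac12$. Also $|T_n^i-\bar T_n^i|<\frac12$, and Lemma 2.3(a) gives $\tilde T=\bar T$. Thus each literal that is true at $\bar T$ has slack at most $2\Gamma$ at $T$. It follows that $c_j\le2\Gamma$ for all $j$, which proves the claim.

Let $\theta=4^{-n}/(4m)$ and $\lambda=(\mu(\bar\tau),\theta)$. By (2) and Lemma 2.3(b), every $y\in Y$ satisfies

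$$\lambda^T(y-\bar y)=4^{-n}\Gamma-\theta(1-\xi)\ge0.$$

As $e^T\lambda\le6d$, we obtain $\bar y\in Y_N^\kappa$ for $\kappa=4^{-n}/(24dm)$.

Consequently, a set $R$ as in (a) or (b) contains a point with $y_p\ge\frac12$ if and only if the formula is satisfiable. This proves (a). An algorithm as in (b) would decide satisfiability in time $2^{(1-2\gamma/d)dn}\,\mathrm{poly}(n,m)$, contradicting SETH. $\square$

## 3. A Survey of Existing Methods

### 3.1. Brief Literature Review

When the efficient set is known explicitly, the procedure of Sayin (2003) attains a prescribed coverage error and controls uniformity. For fixed $p$ the non-dominated extreme points can be listed in output-polynomial time (Bökler and Mutzel, 2015), but their number may be exponential in $L$.

Methods that avoid this enumeration include global shooting (Benson and Sayin, 1997) and normal boundary intersection (Das and Dennis, 1998). Mueller-Gritschneder *et al.* (2009) and Motta *et al.* (2012) locate the boundary of the non-dominated set from subproblems with fewer objectives. We use this idea too. To our knowledge, these works give no worst-case bound on the number of subproblems needed for a given coverage error.

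Another line of work approximates $Y+\mathbb R^p_{\geqq}$ by polyhedra. Accuracy $\alpha$ is reached after $O(\alpha^{-(p-1)/2})$ iterations (Klamroth and Tind, 2007; Ararat *et al.*, 2023). This rate goes back to Dudley (1974) and Bronshtein and Ivanov (1975), whose technique of projecting a net onto a convex body we adapt in Section 4. Such guarantees, like the dominance-based measures unified by Warnow (2026), differ from coverage. A weight of size $\kappa$ allows a displacement of $\epsilon$ at a cost of only $\kappa\epsilon$ in the weighted sum. Using these schemes for coverage thus calls for $\alpha$ of order $\kappa\epsilon$, which leads to the exponent $(p-1)/2$ of $1/\kappa$, against $(p-2)/2$ in (1).

### 3.2. The RNBI Method

Let $y^{AI}$ be the componentwise maximum of $Y$, and let $\beta=\min_{y\in Y}e^Ty$. The RNBI method places a lattice with spacing $\delta$ on the simplex $\{q\leqq y^{AI}:e^Tq=\beta\}$. For each lattice point it finds the first point of $Y$ in direction $e$, and keeps this point if it is non-dominated. If $D$ is the side of the smallest axis-parallel cube containing $Y$, then $D\le e^Ty^{AI}-\beta\le pD$. The number of linear programmes is therefore of order $(D/\delta)^{p-1}$.

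Theorem 5.2 of Shao and Ehrgott (2016) asserts that the output is a $\sqrt p\,\delta$-representation under the following hypothesis.

**(W)** The orthogonal projection of each maximal non-dominated face onto the hyperplane $e^Tq=\beta$ has width at least $\delta$ within that hyperplane.

The proof assumes that each point of such a projection is within $\delta$ of a lattice point of the same projection. This can fail near a sharp corner.

**Example 3.1.** Let $N\ge20$ be an integer, and let $F$ be the triangle with vertices $(0,0,0)$, $(N,1,-N-1)$ and $(N,4,-N-4)$. Let $Y$ be the convex hull of $F$ and $(N,4,0)$. Then $Y_N=F$, $y^{AI}=(N,4,0)$ and $\beta=0$. Take the integer points of the reference simplex as the lattice, so that $\delta=\sqrt2$.

The area of $F$ is $3\sqrt3N/2$ and its sides have length at most $\sqrt2(N+4)$. Its width therefore exceeds $3$, and (W) holds. The RNBI method returns $F\cap\mathbb Z^3$. On $F$ we have $y_1/N\le y_2\le4y_1/N$, so every returned point other than the origin has $y_1\ge N/4$. The point $(N/8,\frac14,-N/8-\frac14)\in F$ is thus at distance at least $N/8$ from the output. This exceeds $\sqrt3\,\delta=\sqrt6$ and is unbounded in $N$.

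## 4. The Completed Normal Boundary Intersection Method

The completed normal boundary intersection (CNBI) method shoots from a lattice, and then completes the result along wide facets and along the rim of $Y_N^\kappa$. It collects a set $Z\subseteq Y_N$, which is thinned out at the end.

After a translation and a common scaling of the objectives by $1/D$, we may assume that $Y\subseteq[0,1]^p$. The parameters are $\delta>0$, $0<\epsilon\le1$ and $0<\kappa\le1/(2p)$. Put $h=1/\lceil10p^2/\epsilon\rceil$, and let $\sigma$ be the largest power of $\frac12$ with

$$\sigma\le h,\qquad2p^2\sigma^2\le\kappa h.\tag{3}$$

Let $P=Y+\mathbb R^p_{\geqq}$. Each boundary point of $P$ has a weight, and it belongs to $Y_N$ if it has a strictly positive one. For $s\in P$ let $r(s)$ be an optimal solution of

$$\min\{e^Ty:y\in Y,\ y\leqq s\}.$$

Then $r(s)\in Y_N$, and $r(s)=s$ if $s\in Y_N$.

*Shooting from the Reference Plane.* We use the plane $q_p=0$ and the projection $\pi(y)=y-y_pe$ onto it. For $q$ in this plane let

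$$t(q)=\min_{y\in Y}\max_k(y_k-q_k),\qquad z(q)=q+t(q)e.$$

This is the linear programme of Pascoletti and Serafini (1984). The function $t$ is convex and $1$-Lipschitz in the maximum norm. The map $z$ is a bijection onto the boundary of $P$, with inverse $\pi$, and

$$\|z(q)-z(q')\|_\infty\le2\|q-q'\|_\infty.\tag{4}$$

Divide the box $[-1,1]^{p-1}\times\{0\}$, which contains $\pi(Y)$, into closed cubes of side $h$, called *cells*. For each corner or centre $q$ of a cell, compute $z(q)$ and add $r(z(q))$ to $Z$.

*Completing the Facets.* Call a cell $Q$ *flat* if the value of $t$ at its centre is the mean of the values at its corners. In this case an affine minorant of $t$ that is tight at the centre is tight at all corners, so $t$ is affine on $Q$. The computed points then determine a supporting hyperplane of $P$ that contains $z(Q)$. If its normal is strictly positive, it meets $P$ in a non-dominated facet $F$ of $Y$.

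For each distinct facet $F$ found in this way, run the following search, starting from a flat cell that revealed it. To examine a cell $Q'$, solve the feasibility problem $y\in F$, $\pi(y)\in Q'$. If it has a solution, add this solution to $Z$ and examine all cells touching $Q'$ that have not yet been examined for $F$. As $\pi(F)$ is connected, the search finds every cell that meets $\pi(F)$.

*Completing the Rim.* A *rim point* is a point of $Y$ that has a weight whose smallest component equals $\kappa$. As in the modified Tchebycheff metric (Kaliszewski, 1987), we use the map

$$f(y)=(1-p\kappa)y+\kappa(e^Ty)e.$$

It is symmetric, maps $[0,1]^p$ into itself, and has eigenvalues $1$ and $1-p\kappa\ge\frac12$. The weights with smallest component $\kappa$ are exactly the vectors $f(\nu)$, where $\nu\in\Lambda$ has a zero component.

Fix $j\in\{1,\dots,p\}$, and let $v(y)\in[0,1]^{p-1}$ be $f(y)$ with component $j$ deleted. Let

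$$W=\{w\in\sigma\mathbb Z^{p-1}\cap[-p,1]^{p-1}:e^Tw=-1\},$$

and let $n$ be the least integer with $2^n-\frac12\ge(p+1)/\sigma$. For $w\in W$ define

$$\Psi(y)=\|(v(y)-w)_+\|^2,\qquad\Phi(y)=\sigma^2\sum_i\varphi_n\Big(\frac{v_i(y)-w_i}{\sigma}\Big).$$

By Lemma 2.3(c),

$$\Psi\le\Phi\le\Psi+p\sigma^2\quad\text{on }Y.\tag{5}$$

Compute $\Phi^*=\min_Y\Phi$, and set

$$K_{jw}=\{y\in Y:\ v(y)\geqq w-\sigma e,\ \ \Phi(y)\le\Phi^*+2p\sigma^2\}.$$

The function $\Phi$ can be modelled with $p-1$ copies of $B_n$. Hence computing $\Phi^*$ and optimising a linear function over $K_{jw}$ are linear programmes with $O(\log(1/\sigma))$ additional variables and constraints.

For each $j$ and $w$ with $K_{jw}\neq\emptyset$, compute a minimiser and a maximiser of $f_j$ over $K_{jw}$. Divide the segment between them into $1/h$ equal parts, and call the division points, including the ends, *candidates*. Once all candidates are known, consider each cell that contains the projection of a candidate. Choose one such candidate $s$ and add $r(s)$ to $Z$.

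*Selecting the Representation.* Start with $R=\emptyset$ and scan $Z$ in any order. Add a point to $R$ whenever its distance from each point already in $R$ is at least $\delta$.

## 5. Properties of the CNBI Method

We first show that wide facets are covered up to their corners, whatever their weights.

**Lemma 5.1.** *The set $Z$ covers every non-dominated facet of width at least $\epsilon$ within $\epsilon$. Completing the facets takes at most $(18/h)^{p-1}$ linear programmes.*

*Proof.* Let $F$ be such a facet, with centroid $c$ and weight $\lambda>0$. By Minkowski's centroid inequality, the distance from the centroid of a $d$-dimensional convex body to any supporting hyperplane is at least $1/(d+1)$ times the width. So $F$ contains the ball of radius $\epsilon/p$ about $c$ in its affine hull.

Let $Q$ be a cell containing $\pi(c)$. For $q\in Q$ put $u=q-\pi(c)$. The point $c+u-(\lambda^Tu)e$ lies in the affine hull of $F$ and projects to $q$. Its distance from $c$ is at most $2\sqrt p\,h\le\epsilon/p$. It therefore lies in $F$ and equals $z(q)$. Thus $Q$ is flat and $F$ is found. For each $y\in F$, the search adds a point of $F$ over a cell containing $\pi(y)$. By (4) this point is within $2\sqrt p\,h\le\epsilon$ of $y$.

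Now let $F$ be any facet that is found. Then $O=\pi(F)$ contains a cell $Q$, with centre $q$ say. Every cell that meets $O$ is contained in $O+2(Q-q)\subseteq3O-2q$. Hence at most $3^{p-1}\operatorname{vol}(O)/h^{p-1}$ cells meet $O$, and at most $3^{p-1}$ times as many are examined. The sets $O$ for distinct facets have disjoint interiors, so their volumes add up to at most $2^{p-1}$. $\square$

The next lemma says that a point of $Y_N^\kappa$ can be missed by the shooting only if it is close to the rim.

**Lemma 5.2.** *Every $y\in Y_N^\kappa$ is within $2\sqrt p\,h$ of a point of $Z$ or of a rim point.*

*Proof.* Let $q$ be a corner of a cell containing $\pi(y)$, and put $z^s=z((1-s)\pi(y)+sq)$ for $0\le s\le1$. Then $z^0=y$, and all $z^s$ are within $2\sqrt p\,h$ of $y$ by (4). If $z^1$ has a weight $\lambda\geqq\kappa e$, then $z^1\in Y_N$ and so $z^1\in Z$.

Otherwise, let $I$ be the set of $s$ for which $z^s$ has a weight with $\min_k\lambda_k\ge\kappa$. Let $J$ be the set of $s$ for which it has a weight with $\min_k\lambda_k\le\kappa$. Both sets are closed, because $\Lambda$ is compact. Their union is $[0,1]$, and $0\in I$, $1\in J$. Hence there is some $s\in I\cap J$. The weights of $z^s$ form a convex set, so one of them has smallest component exactly $\kappa$. This weight is strictly positive, so $z^s\in Y$, and $z^s$ is a rim point. $\square$

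The sets $K_{jw}$ contain the rim, are thin in all directions but one, and lie close to $Y_N$.

**Lemma 5.3.**

(a) *Every rim point belongs to some $K_{jw}$.*

(b) *If $y,y'\in K_{jw}$ and $f_j(y)=f_j(y')$, then $\|y-y'\|\le12\sqrt p\,\sigma$.*

(c) *If $y\in K_{jw}$, $r\in Y$ and $r\leqq y$, then $\|y-r\|_1\le h$.*

*Proof.* For given $j$ and $w$ put $U=v(Y)+\mathbb R^{p-1}_{\geqq}$ and $\Psi^*=\min_Y\Psi$. Then $\Psi^*$ is the squared distance from $w$ to $U$. By (5), $\Psi^*\le\Phi^*\le\Psi^*+p\sigma^2$, and therefore

$$\Psi(y)\le\Psi^*+3p\sigma^2\qquad\text{for all }y\in K_{jw}.\tag{6}$$

(a) Let $y$ have the weight $f(\nu)$ with $\nu\in\Lambda$ and $\nu_j=0$. Delete component $j$ from $\nu$ and write $v=v(y)$. Since $f$ is symmetric, $v$ minimises $\nu^Tu$ over $u\in U$. The point

$$w'=v-(1+e^Tv)\nu$$

lies in $[-p,1]^{p-1}$ and satisfies $e^Tw'=-1$. Round each of its components up or down to a multiple of $\sigma$, preserving their sum. This gives $w\in W$ with $\|w-w'\|_\infty\le\sigma$. In particular, $v\geqq w'\geqq w-\sigma e$.

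For $u\in U$ we have $(u-v)^T(v-w')\ge0$. Hence

$$\|u-w\|^2\ge\|u-v\|^2-2\|u-v\|\,\|w-w'\|+\|v-w\|^2\ge\|v-w\|^2-p\sigma^2.$$

Minimising over $u$ gives $\Psi(y)\le\|v-w\|^2\le\Psi^*+p\sigma^2$. By (5), $\Phi(y)\le\Phi^*+2p\sigma^2$, so $y\in K_{jw}$.

(b) Let $u^*$ be the point of $U$ nearest to $w$, and let $u$ be the componentwise maximum of $v(y)$ and $w$. Then $u\in U$ and $\|u-w\|^2=\Psi(y)$. The projection inequality and (6) give

$$\|u-u^*\|^2\le\|u-w\|^2-\|u^*-w\|^2\le3p\sigma^2.$$

Since $v(y)\geqq w-\sigma e$, we also have $\|u-v(y)\|\le\sqrt p\,\sigma$. Thus $\|v(y)-u^*\|\le3\sqrt p\,\sigma$, and the same holds for $y'$. It follows that $\|f(y)-f(y')\|\le6\sqrt p\,\sigma$. The inverse of $f$ has norm at most $2$, which proves (b).

(c) Put $\gamma=\kappa\|y-r\|_1$. By the definition of $f$, we have $v(y)\geqq v(r)+\gamma e$. Since $e^T(v(r)-w)\ge1$, some component of $v(r)-w$ is at least $1/p$. The term of $\Psi$ for this component increases by at least $2\gamma/p$ from $r$ to $y$, and no other term decreases. By (6),

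$$2\gamma/p\le\Psi(y)-\Psi(r)\le3p\sigma^2.$$

Now (3) gives $\gamma\le\kappa h$. $\square$

We can now prove the main result, which we state in the original scale.

**Theorem 5.4.** *Fix $p\ge2$ and let $Y$ lie in an axis-parallel cube of side $D$. Let $\delta>0$, $0<\epsilon\le D$ and $0<\kappa\le1/(2p)$. The CNBI method computes a $\delta$-uniform set $R\subseteq Y_N$ that covers, within $\delta+\epsilon$, the set $Y_N^\kappa$ and every non-dominated facet of width at least $\epsilon$. It solves*

$$O\Big(\big(D/\epsilon\big)^{p-1}+\big(D/(\kappa\epsilon)\big)^{(p-2)/2}\Big)$$

*linear programmes. For rational data it runs in time $\mathrm{poly}(L,D/\epsilon)\,\kappa^{-(p-2)/2}$.*

*Proof.* We may take $D=1$. By construction, $R\subseteq Z\subseteq Y_N$, the set $R$ is $\delta$-uniform, and $R$ covers $Z$ within $\delta$. In view of Lemma 5.1, the coverage claim follows once we show that $Z$ covers $Y_N^\kappa$ within $\epsilon$.

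Any candidate $s$ can be written as $z(\pi(s))+\theta e$ with $\theta\ge0$. Some $r\in Y$ satisfies $r\leqq z(\pi(s))$, so Lemma 5.3(c) gives $p\theta\le h$. Together with (4), this shows that two candidates over the same cell differ by at most $3h$ in each component.

Let $y$ be a rim point. By Lemma 5.3(a) it lies in some $K_{jw}$. The segment computed for this set contains a point with the same value of $f_j$ as $y$. By Lemma 5.3(b) and (3), this point is within $12\sqrt p\,h$ of $y$. It is within $\sqrt p\,h$ of a candidate, which in turn is within $3\sqrt p\,h$ of a chosen candidate $s$. Finally, $r(s)\in Z$ and $\|s-r(s)\|\le h$ by Lemma 5.3(c). So $Z$ covers the rim within $17\sqrt p\,h$. By Lemma 5.2 it covers $Y_N^\kappa$ within $19\sqrt p\,h\le\epsilon$.

Shooting, completing the facets and treating the chosen candidates take $O(h^{1-p})=O(\epsilon^{1-p})$ linear programmes. Each pair $(j,w)$ takes three more. Since $1/\sigma=O(\epsilon^{-1}+(\kappa\epsilon)^{-1/2})$,

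$$|W|\le\big((p+1)/\sigma+1\big)^{p-2}=O\big(\epsilon^{2-p}+(\kappa\epsilon)^{-(p-2)/2}\big).$$

This proves the bound on the number of linear programmes.

Each linear programme depends on earlier optimal solutions through a chain of bounded length. If solutions of polynomial size are used, all the programmes therefore have polynomial size. The remaining work is dominated by listing $O(|W|/h)$ candidates and comparing the $O(h^{1-p})$ points of $Z$. $\square$

**Corollary 5.5.** *Let $0<\eta\le1$ and $0<\delta\le D$, and run the CNBI method with $\epsilon=\eta\delta$. The output is a $\delta$-uniform $(1+\eta)\delta$-representation of the whole of $Y_N$ in each of the following cases.*

(a) *Hypothesis (W) holds. With $\kappa=1/(2p)$, the method solves $O((D/(\eta\delta))^{p-1})$ linear programmes.*

(b) *The parameter $\kappa$ satisfies $Y_N^\kappa=Y_N$. Every MOLP has such a $\kappa$. For $p=2$ and rational data, it can be chosen so that the running time is polynomial in $L$ and $D/(\eta\delta)$.*

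*Proof.* Under (W), each maximal non-dominated face has dimension $p-1$. Orthogonal projection onto the hyperplane $e^Tq=\beta$ is an affine bijection on its affine hull and does not increase distances. The face therefore has width at least $\delta\ge\epsilon$, and (a) follows from Theorem 5.4. Part (b) follows from the same theorem and the remark after Definition 2.1. $\square$

For $p\ge3$, the first term of (1) dominates as long as $1/\kappa\le(D/\epsilon)^{p/(p-2)}$. With three objectives, for instance, weights as small as $(\epsilon/D)^3$ are handled with $O((D/\epsilon)^2)$ linear programmes, which is the order of the shooting alone.

## 6. Examples and Lower Bounds

Our first example concerns the factor $1+\eta$ in Corollary 5.5.

**Example 6.1.** Let $0<\gamma<1$. Take a finite $\gamma$-dense subset of $\{y\leqq0:\|y\|=1\}$ that contains the negative unit vectors, and let $Y$ be its convex hull. The diameter of $Y$ is $\sqrt2$. So for $\delta>\sqrt2$, a $\delta$-uniform representation consists of one point $r\in Y_N$.

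Scale a weight $\lambda$ of $r$ to unit length. Some point of $Y$ is within $\gamma$ of $-\lambda$, so $\lambda^Tr\le-1+\gamma$ and $\|r\|\ge1-\gamma$. Moreover, $|r_k|\le1/\sqrt p$ for some $k$. The $k$th negative unit vector is non-dominated, and its squared distance from $r$ is at least $(1-\gamma)^2+1-2/\sqrt p$. As $\gamma\to0$ and $\delta\to\sqrt2$, the resulting lower bound on the coverage error divided by $\delta$ tends to $(1-1/\sqrt p)^{1/2}$. Hence no factor smaller than $1$ holds for all $p$.

We next consider the number of subproblems. A *subproblem method* is a deterministic algorithm that learns about $Y$ only as follows. It adaptively chooses lower semicontinuous functions $\omega:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. For each of them it receives a minimiser over $Y$, or the information that $\omega\equiv+\infty$ on $Y$. It must be correct whichever minimisers it receives. The functions need not be convex. The RNBI and CNBI methods are both of this kind.

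**Theorem 6.2.** *Fix $p\ge2$, and let $0<\epsilon\le1/p$ and $0<\kappa\le1/(6p)$. Suppose that a subproblem method returns, for every polytope $Y\subseteq[0,1]^p$, a finite set $R\subseteq Y_N$ that covers $Y_N^\kappa$ within $\epsilon$. Then in the worst case it solves*

$$\Omega\big(\epsilon^{-(p-1)}+(\kappa\epsilon)^{-(p-2)/2}\big)$$

*subproblems.*

*Proof.* Run the method on $Y=\operatorname{conv}V$, where $V$ is finite. Write each minimiser received as a convex combination of at most $p+1$ points of $V$, and mark these points. If $x\in V$ is unmarked at the end, then all answers are also valid for $Y^x=\operatorname{conv}(V\setminus\{x\})\subseteq Y$. The output $R$ must then be correct for both $Y$ and $Y^x$. We apply this to two sets $V$, each built from a grid $G=\{0,1/M,\dots,1\}^d$.

For the first term, let $d=p-1$, $M=\lceil1/(\epsilon\sqrt d)\rceil-1\ge1$ and $V=g(G)$. By (2), each $g(\tau)$ belongs to $Y_N^\kappa$. Suppose that $x=g(\tau)$ is unmarked, and let $r\in R$. Then $r$ is a convex combination of points $g(\tau')$ with $\tau'\in G\setminus\{\tau\}$, and it has a weight $\lambda>0$ with respect to $Y$. Each $\tau'$ that occurs in the combination minimises $\lambda^Tg$ over $G$.

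Now $\lambda^Tg(\cdot)$ is a constant plus a positive multiple of the squared distance from some point of $\mathbb R^d$. Hence these $\tau'$ are corners of a single cube of the grid. The convex hull of the corners of a grid cube other than $\tau$ is at distance at least $1/(M\sqrt d)>\epsilon$ from $\tau$. Comparing the first $d$ components gives $\|r-x\|>\epsilon$, so $x$ is not covered. Therefore all points of $V$ are marked, which takes at least $(\epsilon\sqrt d)^{-d}/(p+1)$ subproblems.

The second term is constant for $p=2$, so let $p\ge3$. Put $d=p-2$, $\theta=6d\kappa\le1$ and $M=\lfloor(2\epsilon\theta)^{-1/2}\rfloor\ge1$, and let

$$V=g(G)\times\{0,2\epsilon\}.$$

All non-dominated points of $Y$ have $y_p=0$, and so do all points of $R$. Suppose that $x=(g(\tau),0)$ is unmarked. Put $\bar y=(g(\tau),2\epsilon)$ and $\lambda=(\mu(\tau),\theta)$. By (2), for $\tau'\in G\setminus\{\tau\}$,

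$$\lambda^T\big((g(\tau'),0)-\bar y\big)\ge M^{-2}-2\epsilon\theta\ge0,$$

and also $\lambda^T\big((g(\tau'),2\epsilon)-\bar y\big)\ge0$. Thus $\bar y$ minimises $\lambda^Ty$ over $Y^x$. Since $e^T\lambda\le6d$, it belongs to $(Y^x)_N^\kappa$. But its distance from $R$ is at least $2\epsilon$, a contradiction. So all $(M+1)^d\ge(12d\kappa\epsilon)^{-d/2}$ points of $g(G)\times\{0\}$ are marked, and each subproblem marks at most $p+1$ of them. $\square$

Applying Theorem 5.4 with both tolerances equal to $\epsilon/2$ shows that this bound is attained up to a constant factor, simultaneously in $\epsilon$ and $\kappa$. Taking $\delta=\epsilon=\frac14$ in the same theorem shows that the exponent in Theorem 2.4(b) is attained as well.

## 7. Conclusion and Future Work

For a fixed number of objectives, the CNBI method gives uniformity level $\delta$ and coverage error $\delta+\epsilon$ on all points with weights at least $\kappa$ and on all non-dominated facets of width at least $\epsilon$. This corrects and strengthens the guarantee stated for the RNBI method. The number of linear programmes has the optimal order among deterministic subproblem methods. For three or more objectives, no polynomial time algorithm covers all of $Y_N$ on every instance unless $P=NP$.

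Our constants grow quickly with $p$, and we have not implemented the method. It would be useful to know how coarse the two lattices can be in practice. We also leave open whether the first term of (1) can be replaced by a term proportional to $|R|$ on instances whose non-dominated set is small.
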